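\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Social comparisons as signalling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Conspicuous consumption is explained either as a signal of income or as the result of direct comparisons with other people's consumption. This paper shows that the first explanation can reproduce the second. Take any model of comparisons with smooth, additively separable payoffs on a bounded domain, observed under finitely many public treatments whose outcomes satisfy a rank condition. It has exactly the same best responses as a signalling model with no social preferences, provided esteem matters enough and the audience's errors of perception are suitably chosen. With isoelastic preferences and lognormal incomes and errors, we characterise exactly which peer effects arise in a log-linear signalling equilibrium. There, errors shared by neighbours generate Keeping up with the Joneses, and income risk shared by a group generates the status substitution of Ghiglino and Langtry (2023). We also identify interventions under which the explanations differ. \\

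\noindent \textbf{JEL:} D82, D85, D91 \\
\noindent \textbf{Keywords:} Conspicuous consumption, signalling, social networks, status substitution, observational equivalence
\end{abstract}

\newpage
Why do people spend money on goods that others can see? Economists have two answers. On the \emph{signalling} view, people want to be thought rich, and spending is evidence of income. On the \emph{comparisons} view, they care directly about how their spending stands against that of others. The choice matters. It determines whether a tax on one household spreads to its neighbours, and whether publishing incomes would end the race.

The usual way to choose is to look at peer effects. \citet{GL} collect six stylised facts. Holding own income fixed, visible spending falls with the income of a person's own group (\citealp{CHR}, Fact 1), rises with that of her neighbours (\citealp{Kuhn}, Fact 2), and rises with that of other groups (Fact 3). Richer people respond more (\citealp{Kaus}, Fact 4). Groups also differ in how they respond to inequality (Fact 5) and in how much they spend at a given income (Fact 6). Ghiglino and Langtry argue that signalling accounts for the first fact but struggles with the second, and that `Keeping up with the Joneses' has the opposite problem. They propose a richer model of comparisons, in which people conform to their neighbours and treat their group's status as a substitute for their own.

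This paper asks whether evidence of this kind can reject signalling at all. We keep the preferences of the standard signalling model. An agent cares about her own consumption, her own income, and an audience's estimate of her own income. We change only what the audience sees. It receives a noisy impression of every agent, and its errors may be correlated. The impression of an agent is weakly increasing in her spending, and does not depend on anyone else's.

Our main result (Theorem \ref{thm:main}) starts from any model of comparisons with smooth, additively separable payoffs on a bounded domain. The model is observed under finitely many public treatments, which may change the income distribution, prices, prestige or the network. Suppose the resulting data satisfy a rank condition. Then, if the weight on esteem is large enough, there is a single distribution of errors under which signalling gives every agent exactly the same best responses in every treatment. For the status substitution model, on any directed network, the rank condition holds for generic income distributions. So in such data peer effects can reject signalling only in combination with a bound on the importance of esteem or an assumption about how people are observed.

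The errors that we construct for this result are artificial, and we give two results with familiar ones. The first (Proposition \ref{prop:truth}) concerns a single treatment, with linear esteem and a separate audience for each agent. For concave models such as status substitution, it is then enough that each audience sees either the truth or an unrelated draw.

The second (Theorem \ref{thm:lognormal}) takes isoelastic preferences, a common audience, and lognormal incomes and errors. We solve for the log-linear equilibrium and characterise the peer effects it can produce. The key restriction is a symmetry condition on covariances. Within this model, the forces that \citet{GL} place in preferences come from inference. If neighbours are misjudged in similar ways, a neighbour's display makes mine less impressive, and I spend more. If members of a group have similar incomes, their display speaks well of me, and I spend less. In a large society a simple combination of these effects yields Facts 1--4 and 6.

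Finally, we show where the two views part company. Fully disclosing an agent's income removes her peer effects under signalling. And with isoelastic preferences and multiplicative errors, a publicly known tax on one agent has no effect on anyone else, however large the measured peer effects are.

Section \ref{sec:lit} discusses related work and Section \ref{sec:model} sets out the two economies. Section \ref{sec:results} gives the equivalence results. Section \ref{sec:income} solves the lognormal economy and returns to the facts. Section \ref{sec:public} considers public interventions, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} contains the proofs.

\section{Literature}\label{sec:lit}
The signalling view is developed by \citet{Ireland}, \citet{BB} and \citet{GK}, and taken to the data by \citet{CHR}. Network versions of the comparisons view include \citet{GG}, \citet{IKMS}, \citet{UZ} and \citet{GL}. Experiments that vary visibility or what a good conveys find a role for social image \citep{Bursztyn,Freer}. Our question runs the other way: what could show that signalling is \emph{not} the whole explanation?

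It is known that particular comparison effects can arise from information. \citet{Bernheim} derives conformity from a desire for esteem, \citet{CJ} derive snob and bandwagon effects, and \citet{BT} show that reputation can make actions either complements or substitutes. \citet{CMP} and \citet{Samuelson} give other foundations for relative concerns. These papers obtain specific effects in specific environments. We start from an arbitrary game on an arbitrary network, and recover its incentives exactly. The exercise is in the spirit of \citet{Ledyard}, but we hold fixed the prior, the private payoffs and the shape of the esteem function.

The closest technical work concerns which schedules of expected reputation an information structure can induce. \citet{SS} characterise the monotone schedules available for a single agent, and \citet{DS} describe the feasible profiles through completely positive matrices. We have many agents, and a signal may not be an arbitrary function of their actions, since that would build the comparisons in. The same errors must also serve under several priors. Our rank condition plays a role like that in \citet{CM}. The idea of using shared randomness so that separate messages reveal only a joint statistic comes from cryptography \citep{FKN}.

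Our lognormal economy is a relative of the career concerns model of \citet{Holmstrom}. That correlated types and correlated errors have opposite effects on inference is the insight of \citet{MV}. We add the solution for arbitrary covariances, its representation in terms of network centrality, and the converse characterisation.

\section{Model}\label{sec:model}
\paragraph{Agents and treatments.} There are $J\ge 2$ agents. Agent $j$ has income $w_j\in[w_L,w_H]$, where $0<w_L<w_H$, and chooses consumption $x_j\in[x_j^L,x_j^H]$ of a status good, where $0\le x_j^L<x_j^H$. Let $\mathcal X$ be the set of consumption profiles. The economy is observed under finitely many publicly known \emph{treatments} $e$, such as regions or arms of an experiment. In treatment $e$ the income profile has distribution $\mu_e$, and $j$ has a \emph{private payoff} $v_{je}(x_j,w_j)$, which includes the cost of the good.

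\paragraph{Comparisons.} In a \emph{comparisons economy}, preferences are
\begin{equation}\label{eq:comp}
u_j=v_{je}(x_j,w_j)+F_{je}(x).
\end{equation}
The \emph{social payoff} $F_{je}$ may depend on everybody's consumption.

\paragraph{Signalling.} In a \emph{signalling economy}, an audience forms an expectation $\hat w_j$ of $j$'s income, and
\begin{equation}\label{eq:sig}
u_j=v_{je}(x_j,w_j)+\lambda V(\hat w_j).
\end{equation}
The esteem function $V$ is strictly increasing and Lipschitz on $[w_L,w_H]$, and $\lambda>0$ is its weight. Networks and identities do not appear in these preferences.

\paragraph{Perception.} The audience observes \emph{impressions} $y_j=f_j(x_j,\omega)$, one for each agent, where $f_j$ is weakly increasing in $x_j$. The error $\omega$ is unobserved and independent of incomes and choices. We call the functions $f_j$ and the distribution of $\omega$ a \emph{perception technology}. It is the same in all treatments. It has \emph{finite full support} if $y$ ranges over a finite set, each point of which has positive probability at every $x\in\mathcal X$.

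\paragraph{Information, Timing, Solution Concept.} Agents observe the income profile and choose simultaneously. A \emph{consumption rule} $\xi_e$ maps income profiles to consumption profiles. With $\mu_e$, it gives a joint distribution $P_e$ of $(w,x)$. We call $(P_e)$ the \emph{data}. In a comparisons economy, $\xi_e$ is an equilibrium if $\xi_e(w)$ is a Nash equilibrium for every $w$.

In a signalling economy the audience knows $e$ and sets $\hat w_j=\Ex_e[w_j\mid y]$, using $P_e$. An agent's expected esteem at the profile $x$ is then
\[
\Phi_{je}(x)=\Ex_\omega\big[V\big(\hat w_j(f_1(x_1,\omega),\dots,f_J(x_J,\omega))\big)\big].
\]
The rule is an equilibrium if $\xi_e(w)$ is a Nash equilibrium for the payoffs $v_{je}+\lambda\Phi_{je}$ for every $w$.

\subsection{Machinery \& Assumptions}
We need one condition on payoffs and one on the data.

\begin{defn}[Regularity]
A function $F$ on $\mathcal X$ is \emph{regular} if there is a finite signed measure $\phi$ on $\mathbb R^J$ with $F(x)=\int\one\{x_k>t_k\text{ for all }k\}\,\phi(dt)$.
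\end{defn}

Every $J$ times continuously differentiable function is regular. So are the kinked comparisons $\max\{x_k-x_j,0\}$ used by \citet{IKMS}.\footnote{The fundamental theorem of calculus, applied to each coordinate, gives $F(x)=\sum_{S}\int\partial_SF(t_S,x^L_{-S})\prod_{k\in S}\one\{x_k>t_k\}\,dt_S$, where $S$ ranges over sets of agents and $t_k$ over $[x_k^L,x_k^H]$. Put $t_k=x_k^L-1$ for $k\notin S$. For the second claim, write $\max\{x_k-x_j,0\}=x_k-\int_0^{x_k^H}\one\{x_j>t,\,x_k>t\}\,dt$.}

For a bounded measurable function $g$ of consumption, let $\ell_{je}(g)=\Cov_{P_e}(w_j,g(x))$.

\begin{defn}[Full rank]
The data have \emph{full rank} if, for every agent $i$, no non-trivial linear combination of the functionals $\ell_{je}$ vanishes on all polynomials in $x_{-i}$.
\end{defn}

Roughly, each income in each treatment leaves its own trace in consumption, even when any one agent is dropped from the sample. The condition involves only observables. Call a rule $\xi$ \emph{responsive} if it is continuous and, for all $i$, $k$ and $w_{-k}$, the map $w_k\mapsto\xi_{-i}(w)$ is one-to-one.

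\begin{prop}\label{prop:generic}
Fix responsive rules $(\xi_e)$. The lists of income distributions $(\mu_e)$ for which the data have full rank form an open and dense set in the weak topology. The same holds within the class of distributions with independent incomes and a density.
\end{prop}

\subsection{Discussion}\label{sec:discussion}
\paragraph{Status substitution.} Our leading example is the model of \citet{GL}. There are two groups, $A$ and $B$, each with at least two members. A non-negative matrix $G$, with zero diagonal and spectral radius below one, records directed links within groups. The status of $j$'s group $\theta$ is $Y_j=(\bar x_\theta+\zeta_\theta)/(\bar x_{-\theta}+\zeta_{-\theta})$, where $\bar x_\theta$ is average consumption and $\zeta_\theta\ge0$ is prestige. Equilibrium is described by
\begin{equation}\label{eq:GL}
x_j/w_j=s(Y_j)-\beta\big(x_j-(Gx)_j\big),
\end{equation}
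where $\beta>0$ and $s$ is the marginal benefit of own consumption. We take $s$ to be smooth on $(0,\infty)$ and bounded between positive constants. Status substitution is the assumption that $s'<0$. In that model agents ignore their own effect on $Y_j$. Fully strategic agents have the same first-order conditions when
\begin{equation}\label{eq:GLF}
v_j=-\frac{x_j^2}{2w_j},\qquad
F_j(x)=\int_{x_j^L}^{x_j}s\big(Y_j(z,x_{-j})\big)\,dz-\frac\beta2\big(x_j-(Gx)_j\big)^2 .
\end{equation}
We use this form, with strictly positive consumption bounds that do not bind at the solutions of \eqref{eq:GL}.

\paragraph{What is held fixed.} Every signalling equilibrium is also an equilibrium of a comparisons economy, with $F_{je}=\lambda\Phi_{je}$. The difficulty is the converse. The audience's prior must be the true distribution and its updating must be Bayesian. Nor can we let one agent's spending alter the impression made by another. Any peer effect has to come from what the audience infers.

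\section{Results}\label{sec:results}
Our main result is that these constraints place no restriction on incentives.

\begin{thm}[Equivalence]\label{thm:main}
Take an equilibrium of a comparisons economy with regular social payoffs whose data have full rank, and any esteem function $V$. For every sufficiently large $\lambda$ there is a perception technology with finite full support under which an audience that believes these data generates
\begin{equation}\label{eq:equiv}
\lambda\Phi_{je}(x)=F_{je}(x)+h_{je}(x_{-j})\qquad\text{for all }j,\ e\text{ and }x\in\mathcal X,
\end{equation}
for some functions $h_{je}$. Hence the signalling economy with the same private payoffs and income distributions has an equilibrium with the same consumption rules, and the same best responses at every profile.
\end{thm}

The equivalence is exact and global. One audience judges all agents, and one technology serves for all treatments. Full support means that Bayes' rule determines beliefs after every deviation.

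The proof has three parts. First, adding a function of others' consumption to $F_{je}$ does not change $j$'s incentives. Full rank lets us choose this function so that the adjusted payoff covaries positively with $w_j$ in treatment $e$, and with no other income in any treatment. Now imagine a coin whose bias is proportional to the adjusted payoff. Tossing it moves the audience's expectation of that one income only. So $j$'s expected esteem is an increasing affine function of the bias, which is what we want.

Second, the bias depends on everybody's consumption, whereas each impression may depend on only one person's. We use correlated errors that hide almost everything about individuals and leave one joint statistic visible. That statistic plays the role of the coin.

Third, a little individual information still leaks out, and it distorts incentives. We correct the bias in advance for this distortion. The correction changes the leak, and a fixed point argument closes the loop.

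\begin{cor}\label{cor:GL}
Consider the status substitution model under any finite list of treatments, which may differ in $G$, $\beta$, $s$ and prestige. The conclusion of Theorem \ref{thm:main} holds for an open and dense set of income distributions $(\mu_e)$. This remains true among distributions with independent incomes and a density.
\end{cor}

So for generic income distributions, whatever that model predicts across a finite set of treatments is also predicted by a signalling model. The theorem is equally unwelcome to those who read Fact 1 as confirming signalling, since it puts no restriction on the signs of social effects.

Neither the condition on $\lambda$ nor the condition on the data can simply be dropped. Esteem varies by at most $\lambda(V(w_H)-V(w_L))$, so $\lambda$ must be large enough to supply the required incentives. And if $w_j$ is known in advance, no impression can affect $j$'s esteem.

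\paragraph{A simpler technology.} In the proof of Theorem \ref{thm:main}, the audience's estimates are not monotone in its impressions. For a single treatment there is a more natural construction, provided each agent is judged by her own audience with its own technology. Under \emph{truth-or-noise} perception \citep{LS}, an audience sees the true profile $x$ with some probability, and otherwise sees an independent draw from a fixed distribution. It cannot tell which has occurred.

\begin{prop}\label{prop:truth}
Consider one treatment in which no income is constant, and let $V(\hat w)=\hat w$. Suppose that $v_j$ and $F_j$ are twice continuously differentiable, that $\partial_xv_j<0$, $\partial^2_{xw}v_j>0$ and $\partial^2_{x_j}(v_j+F_j)<0$, and that best responses are always interior. For any equilibrium of the comparisons economy and every sufficiently large $\lambda$, there are truth-or-noise technologies, one for each agent's audience, and beliefs that obey Bayes' rule wherever it applies, such that \eqref{eq:equiv} holds. At every equilibrium consumption profile, $\partial\hat w_j/\partial y_j>0$.
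\end{prop}

This needs no rank condition. With suitable consumption bounds it covers the status substitution model on every admissible directed network.

\section{The effects of changes in income}\label{sec:income}
Signalling recovers predictive content once we say how people are observed. We now make the standard assumption of normal errors, and return to a single audience.

In a \emph{lognormal economy}, incomes and consumption range over $(0,\infty)$, and
\begin{equation}\label{eq:iso}
u_j=-\frac{x_j}{w_j}-\frac{\lambda_j}{\kappa}\,\hat w_j^{-\kappa},\qquad \lambda_j>0,\quad 0<\kappa\le1 .
\end{equation}
The cost of the good is its budget share, and esteem has diminishing returns. Incomes satisfy $\log w\sim N(m,\Sigma)$. Impressions satisfy $\log y=\log x+\varepsilon$, where $\varepsilon\sim N(0,\Omega)$. Both covariance matrices are positive definite.

We study \emph{log-linear} equilibria, in which $\log x=c+E\log w$. The entry $E_{jk}$ is the elasticity of $j$'s consumption to a change in $k$'s income that the audience does not observe directly. We do not rule out equilibria of other forms.

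Let $Q=\Sigma\Omega^{-1}$ be the signal-to-noise matrix. It is diagonalisable with positive eigenvalues, so we can apply a function to $Q$ by applying it to the eigenvalues. For $q>0$, let $\tau(q)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:cubic}
\tau=q(1-\tau)(1-\kappa\tau)^2 .
\end{equation}
This is an increasing bijection from $(0,\infty)$ to $(0,1)$. Put $\eta(q)=1-\kappa\tau(q)$ and $b(q)=\tau(q)/\eta(q)$.

\begin{thm}[Lognormal economies]\label{thm:lognormal}
(i) There is at most one log-linear equilibrium. It exists if and only if $B=b(Q)$ has a positive diagonal, which holds if $\Sigma$ or $\Omega$ is diagonal or if they commute. In it, $E=\eta(Q)$ and
\begin{equation}\label{eq:rule}
\log x=\log\lambda+d+(1-\kappa)m+E(\log w-m),
\end{equation}
where $d$ depends only on $(\Sigma,\Omega,\kappa)$. For some constants $A_j>0$, agent $j$'s expected payoff at any profile is
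\begin{equation}\label{eq:reduced}
-\frac{x_j}{w_j}-A_j\Big(\prod_kx_k^{B_{jk}}\Big)^{-\kappa}.
\end{equation}
(ii) Fix $\Sigma$ and $\kappa$. A matrix $E$ is the elasticity matrix of a log-linear equilibrium for some $\Omega$ if and only if $E\Sigma$ is symmetric, the eigenvalues of $E$ lie in $(1-\kappa,1)$, and $(E^{-1})_{jj}>1$ for all $j$. The matrix $\Omega$ is then unique.
\end{thm}

Equation \eqref{eq:reduced} is a comparisons model of the ratio form associated with \citet{Abel}. Its weights are the coefficients in the audience's regression of log incomes on log impressions.

Part (ii) gives the exact empirical content of the log-linear equilibrium. The symmetry condition says that
\[
\Cov(\log x_j,\log w_k)=\Cov(\log x_k,\log w_j)\qquad\text{for all }j,k.
\]
With independent incomes, then, $j$ responds to $k$ only if $k$ responds to $j$ in the same direction. The status substitution model passes this test when its links are reciprocal.

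\begin{cor}\label{cor:local}
Take the status substitution model with symmetric $G$, and any income profile $w^0$. There is a lognormal economy with $\kappa=1$, independent incomes and $m=\log w^0$ whose consumption rule has the same value and the same derivative at $w^0$.
\end{cor}

\paragraph{Where the network comes from.} Say that a covariance matrix \emph{follows} an undirected network if the off-diagonal entries of its inverse are negative for linked pairs and zero otherwise. That is, partial correlations are positive exactly along links.

\begin{prop}\label{prop:signs}
Consider the log-linear equilibrium, and let $j\ne k$. \\
(i) If incomes are independent and $\Omega$ follows a network, then $E_{jk}>0$ when a path joins $j$ and $k$, and $E_{jk}=0$ otherwise. \\
(ii) If errors are independent and $\Sigma$ follows a network, then $E_{jk}<0$ when a path joins $j$ and $k$, and $E_{jk}=0$ otherwise.
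\end{prop}

In the first case, a lavish impression of my neighbour suggests that the audience is overrating our neighbourhood. My esteem falls, its marginal value rises, and I spend more. In the second case, the same impression suggests that I am rich too, and I can afford to spend less. The proof shows that
\begin{equation}\label{eq:bonacich}
E=(1-\kappa)I+\kappa\int_0^\infty r\,(rI+Q)^{-1}\,\pi(dr)
\end{equation}
for a probability measure $\pi$ that depends only on $\kappa$. In case (i), each inverse is a discounted count of weighted walks in the network. So the response to income is an average of Bonacich matrices with different decay factors, although nobody cares about a neighbour's consumption.

\paragraph{Explaining the facts.} We now combine the two forces. There are two groups of equal size, and any undirected weighted network with links only inside groups. Call its components \emph{communities}, and let $\mathcal L$ be its Laplacian. Let $M_g$ be the matrix that replaces each entry of a vector by its group average, and let $M_s$ replace it by the society average. Suppose that
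\begin{equation}\label{eq:factor}
\Sigma=\sigma_w^2(I+\gamma M_g),\qquad
\Omega=\sigma_\varepsilon^2\big((I+\mathcal L)^{-1}+\nu M_s\big),\qquad 0<\nu\le\gamma .
\end{equation}
Incomes thus have an individual part and a group part. Errors have a local part, which follows the network, and a common part. For example, the audience may see goods without knowing their local or national prices. Write $X_\theta$ for the geometric mean of consumption in group $\theta$.

\begin{prop}\label{prop:facts}
Under \eqref{eq:factor} the log-linear equilibrium exists. For $j$ in group $\theta$, the index in \eqref{eq:reduced} is
\begin{equation}\label{eq:index}
\prod_kx_k^{B_{jk}}=
\underbrace{x_j^{b_0}\vphantom{\prod_k}}_{\text{own consumption}}\cdot
\underbrace{\prod_{k\ne j}(x_j/x_k)^{g_{jk}}}_{\text{comparisons}}\cdot
\underbrace{X_\theta^{b_1}/X_{-\theta}^{b_2}\vphantom{\prod_k}}_{\text{group status}} .
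\end{equation}
Here $b_0>0$ and $b_1\ge b_2>0$, with $b_1=b_2$ if $\nu=\gamma$. The weights $g_{jk}$ are non-negative, positive on links, and zero across communities. Moreover, for $k\ne j$:
\begin{itemize}
\item[(i)] $E_{jk}<0$ if $k$ is in $j$'s group but not her community (Fact 1).
\item[(ii)] $E_{jk}>0$ if $k$ is in $j$'s community and $J$ exceeds a bound that depends only on that community, $\kappa$ and $\sigma_w^2/\sigma_\varepsilon^2$ (Fact 2).
\item[(iii)] $E_{jk}>0$ if $k$ is in the other group (Fact 3).
\item[(iv)] If $E_{jk}\ne0$, then $|\partial x_j/\partial w_k|$ is strictly increasing in $w_j$ (Fact 4).
\item[(v)] Holding realised incomes fixed, a uniform fall in one group's prior means $m_j$ raises its members' consumption, both absolutely and relative to the other group's (Fact 6).
\end{itemize}
\end{prop}

Equation \eqref{eq:index} has the three ingredients of the status substitution model. The substitution itself follows from diminishing returns to esteem: in \eqref{eq:reduced}, a higher group term lowers the marginal value of own consumption. Group status is relative because the other group's display helps the audience to remove the common error. And the prior mean plays the part of prestige.

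Fact 1 also holds when differences in group means are public, which is how \citet{CHR} interpret their data. Suppose the prior means in $j$'s group, and the log incomes of its other members, all rise by $\Delta>0$. By \eqref{eq:rule}, $\log x_j$ changes by $(1-\kappa-E_{jj})\Delta$. This is negative because $E$ is symmetric here, with eigenvalues above $1-\kappa$. We do not claim that this example explains Fact 5.

\section{The effects of public interventions}\label{sec:public}
In a comparisons economy, \eqref{eq:reduced} would describe tastes. In a signalling economy it describes beliefs, which adjust when the audience learns of an intervention.

\begin{prop}\label{prop:tests}
(i) In any signalling economy, if $j$'s audience is told $w_j$, then her consumption maximises her private payoff, whatever the incomes and consumption of others. \\
(ii) Suppose preferences are \eqref{eq:iso} and $\log y=\log x+\varepsilon$, with any distributions of incomes and errors. Publicly multiply agent $k$'s income by $g>0$, and the price she pays by $p>0$. The new equilibria are exactly the old ones with $k$'s consumption multiplied by $g^{1-\kappa}/p$ and everybody else's unchanged.
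\end{prop}

Part (i) needs no assumption about perception. It escapes Theorem \ref{thm:main} because a known income violates full rank.

Part (ii) uses the logic of the `diamond goods' of \citet{Ng}: the audience rescales what it sees. Compare a lognormal economy with the comparisons economy whose payoffs are fixed at \eqref{eq:reduced}. They produce the same joint distribution of incomes and consumption. But the intervention changes $\log x_j$, for $j\neq k$, by $E_{jk}\log(g/p)$ in the comparisons economy and by zero in the signalling economy. A policymaker who estimated every peer effect correctly, and taxed the most influential agents, might therefore obtain no spillover at all. Under the assumptions of part (ii), announcing a transfer to some audiences and not to others would reveal which case applies.

\section{Conclusion}\label{sec:conclusion}
Peer effects in visible spending are often taken to reveal what people care about. We have shown that they can instead reflect how people are observed. When esteem matters enough and the data have full rank, a suitable perception technology reproduces any regular, separable model of comparisons. With isoelastic preferences and lognormal shocks, simple patterns of correlation already produce local imitation together with substitution at the level of the group.

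This does not show that people lack direct concerns for comparison or identity. It suggests that evidence for such concerns should come from measuring or changing what audiences know. Two questions remain open. One is how small the weight on esteem can be in Theorem \ref{thm:main}. The other is which restrictions survive for general payoffs when a common audience's estimate of each agent must increase in its impression of her.

\begin{thebibliography}{99}\small
\bibitem[Abel(1990)]{Abel} A. Abel. Asset prices under habit formation and catching up with the Joneses. \emph{American Economic Review}, 80, 1990.
\bibitem[Bagwell and Bernheim(1996)]{BB} L. Bagwell and B. D. Bernheim. Veblen effects in a theory of conspicuous consumption. \emph{American Economic Review}, 86, 1996.
\bibitem[B\'enabou and Tirole(2006)]{BT} R. B\'enabou and J. Tirole. Incentives and prosocial behavior. \emph{American Economic Review}, 96, 2006.
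\bibitem[Bernheim(1994)]{Bernheim} B. D. Bernheim. A theory of conformity. \emph{Journal of Political Economy}, 102, 1994.
\bibitem[Bursztyn et al.(2018)]{Bursztyn} L. Bursztyn, B. Ferman, S. Fiorin, M. Kanz and G. Rao. Status goods: experimental evidence from platinum credit cards. \emph{Quarterly Journal of Economics}, 133, 2018.
\bibitem[Charles et al.(2009)]{CHR} K. Charles, E. Hurst and N. Roussanov. Conspicuous consumption and race. \emph{Quarterly Journal of Economics}, 124, 2009.
\bibitem[Cole et al.(1995)]{CMP} H. Cole, G. Mailath and A. Postlewaite. Incorporating concern for relative wealth into economic models. \emph{Federal Reserve Bank of Minneapolis Quarterly Review}, 19, 1995.
\bibitem[Corneo and Jeanne(1997)]{CJ} G. Corneo and O. Jeanne. Conspicuous consumption, snobbism and conformism. \emph{Journal of Public Economics}, 66, 1997.
\bibitem[Cr\'emer and McLean(1988)]{CM} J. Cr\'emer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56, 1988.
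\bibitem[Doval and Smolin(2024)]{DS} L. Doval and A. Smolin. Persuasion and welfare. \emph{Journal of Political Economy}, 132, 2024.
\bibitem[Feige et al.(1994)]{FKN} U. Feige, J. Kilian and M. Naor. A minimal model for secure computation. In \emph{Proceedings of the 26th ACM Symposium on Theory of Computing}, 1994.
\bibitem[Freer et al.(2026)]{Freer} M. Freer, D. Friedman, C. Ghiglino and E. Weidenholzer. The Joneses visit an economics lab. arXiv:2607.07353, 2026.
\bibitem[Ghiglino and Goyal(2010)]{GG} C. Ghiglino and S. Goyal. Keeping up with the neighbors: social interaction in a market economy. \emph{Journal of the European Economic Association}, 8, 2010.
\bibitem[Ghiglino and Langtry(2023)]{GL} C. Ghiglino and A. Langtry. Status substitution and conspicuous consumption. arXiv:2303.07008, 2023.
\bibitem[Glazer and Konrad(1996)]{GK} A. Glazer and K. Konrad. A signaling explanation for charity. \emph{American Economic Review}, 86, 1996.
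\bibitem[Holmstr\"om(1999)]{Holmstrom} B. Holmstr\"om. Managerial incentive problems: a dynamic perspective. \emph{Review of Economic Studies}, 66, 1999.
\bibitem[Immorlica et al.(2017)]{IKMS} N. Immorlica, R. Kranton, M. Manea and G. Stoddard. Social status in networks. \emph{American Economic Journal: Microeconomics}, 9, 2017.
\bibitem[Ireland(1994)]{Ireland} N. Ireland. On limiting the market for status signals. \emph{Journal of Public Economics}, 53, 1994.
\bibitem[Kaus(2013)]{Kaus} W. Kaus. Conspicuous consumption and ``race'': evidence from South Africa. \emph{Journal of Development Economics}, 100, 2013.
\bibitem[Kuhn et al.(2011)]{Kuhn} P. Kuhn, P. Kooreman, A. Soetevent and A. Kapteyn. The effects of lottery prizes on winners and their neighbors. \emph{American Economic Review}, 101, 2011.
\bibitem[Ledyard(1986)]{Ledyard} J. Ledyard. The scope of the hypothesis of Bayesian equilibrium. \emph{Journal of Economic Theory}, 39, 1986.
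\bibitem[Lewis and Sappington(1994)]{LS} T. Lewis and D. Sappington. Supplying information to facilitate price discrimination. \emph{International Economic Review}, 35, 1994.
\bibitem[Meyer and Vickers(1997)]{MV} M. Meyer and J. Vickers. Performance comparisons and dynamic incentives. \emph{Journal of Political Economy}, 105, 1997.
\bibitem[Ng(1987)]{Ng} Y.-K. Ng. Diamonds are a government's best friend. \emph{American Economic Review}, 77, 1987.
\bibitem[Saeedi and Shourideh(2026)]{SS} M. Saeedi and A. Shourideh. Optimal rating design under moral hazard. arXiv:2008.09529, version of August 2026.
\bibitem[Samuelson(2004)]{Samuelson} L. Samuelson. Information-based relative consumption effects. \emph{Econometrica}, 72, 2004.
\bibitem[Schilling et al.(2012)]{SSV} R. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}. De Gruyter, 2nd edition, 2012.
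\bibitem[Ushchev and Zenou(2020)]{UZ} P. Ushchev and Y. Zenou. Social norms in networks. \emph{Journal of Economic Theory}, 185, 2020.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}
We number the pairs $(j,e)$ from $1$ to $n$. In the first two proofs $a$ and $c$ denote such pairs, and $\bar w_a$ is the mean of $w_j$ under $P_e$ when $a=(j,e)$. Full rank holds if and only if, for each $i$, there are polynomials $p_{i1},\dots,p_{in}$ in $x_{-i}$ such that the matrix $[\ell_c(p_{ia})]_{a,c}$ is invertible. Taking linear combinations, we can then arrange that
\begin{equation}\label{eq:dual}
\ell_c(p_{ia})=\one\{a=c\}.
\end{equation}

\paragraph{Proposition \ref{prop:generic}.}
For fixed polynomials, $\det[\ell_c(p_{ia})]$ is weakly continuous in $(\mu_e)$, because the rules are continuous on a compact set. This proves openness.

For density, we first build one example with full rank. Call a finite set of points $(e,w)$ \emph{separated} if, for each $i$, the vectors $\xi_{e,-i}(w)$ are all distinct. Choose one interior income profile for each treatment in turn. As $w_1$ varies, each earlier choice and each $i$ excludes at most one value, so the chosen set can be made separated. Next, for $k=1,\dots,J$ in turn, add a copy of every point with $w_k$ raised by the same small amount. The set stays interior and separated. A point and its copy are distinguished by responsiveness, and all other pairs by continuity.

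We now have a grid of $2^J$ profiles for each treatment. Let $\mu'_e$ be uniform on grid $e$, so that incomes are independent. For $a=(j,e)$, interpolate a polynomial $p_{ia}$ that equals $(w_j-\bar w_a)/\Var(w_j)$ at $\xi_{e,-i}(w)$ for $w$ in grid $e$, and vanishes at the points coming from other grids. Moments here are under $\mu_e'$. Then \eqref{eq:dual} holds. By continuity we may smooth each marginal of $\mu'_e$ slightly, to give it a density, and keep the determinants non-zero.

Given any $(\mu_e)$, consider $(1-u)\mu_e+u\mu'_e$. To stay among independent incomes, mix each marginal in this way instead. In either case each determinant is a polynomial in $u$ that is non-zero at $u=1$. So all are non-zero for every sufficiently small $u>0$. \hfill$\square$

\paragraph{Theorem \ref{thm:main}.}
\textbf{Step 1: representing payoffs.} Let $\mathcal M$ be the Banach space of finite signed measures on $\mathbb R^J$ with the total variation norm. For $t\in\mathbb R^J$ and $x\in\mathcal X$, put $z_k=\one\{x_k>t_k\}$ and
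\[
\chi_t(x)=(-1)^{z_1+\dots+z_J},\qquad L\varphi(x)=\int\chi_t(x)\,\varphi(dt)\quad(\varphi\in\mathcal M).
\]
For a set $S$ of agents, let $t^S$ be $t$ with each coordinate $k\notin S$ replaced by $x_k^H$. Then $\chi_{t^S}(x)=\prod_{k\in S}(-1)^{z_k}$. Since $z_k=(1-(-1)^{z_k})/2$, the product $\prod_kz_k$ is a linear combination of the $\chi_{t^S}(x)$. So every regular function is in the range of $L$. Fix $\varphi^0_a$ with $L\varphi_a^0=F_a$, and let
\[
\mathcal K=\big\{\varphi=(\varphi_1,\dots,\varphi_n)\in\mathcal M^n:\ \max_a\|\varphi_a-\varphi_a^0\|\le1\big\}.
\]
We build a technology for each $\varphi\in\mathcal K$, and choose $\varphi$ in Step 5.

\textbf{Step 2: adjusting covariances.} For $a=(j,e)$ define
\[
g_a=L\varphi_a+\sum_c\big(\one\{a=c\}-\ell_c(L\varphi_a)\big)\,p_{jc}-\text{constant},
\]
where the constant gives $g_a$ mean zero under $P_e$. By \eqref{eq:dual},
\begin{equation}\label{eq:g}
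\ell_c(g_a)=\one\{a=c\},\qquad\text{and $g_a-L\varphi_a$ does not depend on $x_j$.}
\end{equation}
Fix measures representing the polynomials $p_{jc}$ and the function $1$. Then $g_a=L\Pi_a\varphi_a$ for a continuous affine map $\Pi_a:\mathcal M\to\mathcal M$.

Full rank implies that no income is constant, so $w_L<\bar w_a<w_H$. Choose $\epsilon>0$ such that, for all $a$, we have $\bar w_a\pm\epsilon\in[w_L,w_H]$ and $\psi_a=\epsilon\Pi_a\varphi_a$ has norm at most $1/2$ throughout $\mathcal K$. Put
\[
\alpha_a=\frac{2}{\epsilon\,[V(\bar w_a+\epsilon)-V(\bar w_a-\epsilon)]}>0,
\]
and take any $\lambda>\sum_a\alpha_a$.

\textbf{Step 3: the technology.} Fix a positive integer $M$. With probability $1-\sum_a\alpha_a/\lambda$, all impressions are zero. With probability $\alpha_a/\lambda$, nature selects $a$ and proceeds as follows. It draws $(t,\sigma)\in\mathbb R^J\times\{-1,1\}$ from
\[
\Lambda_a=\psi_a^+\otimes\delta_1+\psi_a^-\otimes\delta_{-1}+(1-\|\psi_a\|)\,U .
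\]
Here $\psi_a^\pm$ are the positive and negative parts of $\psi_a$, and $U$ is uniform on $\prod_k\{x_k^L-1,x_k^H\}\times\{-1,1\}$. It then draws $N$ uniformly from the $(2M)^J/2$ vectors in $\{1,\dots,2M\}^J$ with $(-1)^{\sum_kN_k}=\sigma$. The impressions are
\[
y_k=(2M+1)a+N_k+\one\{x_k>t_k\}.
\]
Each depends only on $x_k$ and the error, and is weakly increasing in $x_k$.

The probability measure $\Lambda_a$ is a Lipschitz function of $\varphi$. Under $U$, the variables $z_1,\dots,z_J,\sigma$ are independent fair coins, whatever $x$ is. In particular,
\begin{equation}\label{eq:coin}
\Ex_{\Lambda_a}[\sigma\chi_t(x)]=L\psi_a(x)=\epsilon g_a(x).
\end{equation}

\textbf{Step 4: beliefs.} The zero profile is uninformative. Observing any other $y$ is the same as observing $a$ and $\tilde y=N+z\in\{1,\dots,2M+1\}^J$. Define the \emph{type} of $\tilde y$ as $\vartheta=(S_0,S_1,s)$, where $S_0=\{k:\tilde y_k=1\}$, $S_1=\{k:\tilde y_k=2M+1\}$ and $s=(-1)^{\sum_k\tilde y_k}$. The vector $\tilde y-z$ is a possible value of $N$ exactly when $z_k=0$ on $S_0$, $z_k=1$ on $S_1$, and $\sigma\chi_t(x)=s$. So $\Pr(\tilde y\mid a,x)=2(2M)^{-J}q_{a\vartheta}(x)$, where
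\begin{equation}\label{eq:q}
q_{a\vartheta}(x)=\Ex_{\Lambda_a}\Big[\frac{1+s\sigma\chi_t(x)}2\prod_{k\in S_0}\frac{1+(-1)^{z_k}}2\prod_{k\in S_1}\frac{1-(-1)^{z_k}}2\Big].
\end{equation}
We use this formula for all disjoint $S_0,S_1$ and both signs $s$. It does not involve $M$. The component $U$ gives $q_{a\vartheta}\ge2^{-J-2}$, so the technology has finite full support.

Expand the product in \eqref{eq:q}. It becomes a fixed linear combination of terms $\chi_{t^S}(x)$ and $\sigma\chi_{t^S}(x)$. The expectation of such a term is $L$ applied to the image of $\Lambda_a$, or of $\sigma\Lambda_a$, under $(t,\sigma)\mapsto t^S$. Hence $q_{a\vartheta}=L\rho_{a\vartheta}$, where $\rho_{a\vartheta}\in\mathcal M$ is a bounded Lipschitz function of $\varphi\in\mathcal K$.

For $c=(j,e)$, the posterior mean of $w_j$ in treatment $e$, after $a$ and a profile of type $\vartheta$, is
\[
\hat w_{c,a\vartheta}=\bar w_c+\frac{\ell_c(q_{a\vartheta})}{\Ex_e[q_{a\vartheta}(x)]}.
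\]
The denominator is at least $2^{-J-2}$ and $V$ is Lipschitz. So $D_{c,a\vartheta}=V(\hat w_{c,a\vartheta})-V(\bar w_c)$ is also a bounded Lipschitz function of $\varphi$ that does not involve $M$. Let $\pi^M_\vartheta$ be $2(2M)^{-J}$ times the number of profiles of type $\vartheta$. Then
\begin{equation}\label{eq:Phi}
\lambda\Phi_c(x)=\lambda V(\bar w_c)+\sum_a\alpha_a\sum_\vartheta\pi_\vartheta^M\,D_{c,a\vartheta}\,q_{a\vartheta}(x).
\end{equation}

Call the two types with $S_0=S_1=\emptyset$ \emph{interior}. They contain $((2M-1)^J\pm1)/2$ profiles, while any other type contains at most $(2M-1)^{J-1}$. So $\pi_\vartheta^M\to\pi_\vartheta^\infty$ as $M\to\infty$, where $\pi^\infty_\vartheta$ is one for interior types and zero otherwise.

For an interior type, \eqref{eq:coin} gives $q_{a\vartheta}=(1+s\epsilon g_a)/2$. If $a\ne c$, then \eqref{eq:g} gives $D_{c,a\vartheta}=0$. If $a=c$, then $g_c$ has mean zero in the relevant treatment, so $\hat w_{c,c\vartheta}=\bar w_c+s\epsilon$. With $\pi^\infty$ in place of $\pi^M$, the double sum in \eqref{eq:Phi} therefore equals
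\[
\alpha_c\sum_{s=\pm1}\big[V(\bar w_c+s\epsilon)-V(\bar w_c)\big]\frac{1+s\epsilon g_c(x)}2=g_c(x)+\text{constant}.
\]
It follows that, for every $M$,
\begin{equation}\label{eq:leak}
\lambda\Phi_c=g_c+L\Delta_c^M(\varphi)+\text{constant},\qquad
\Delta_c^M(\varphi)=\sum_{a,\vartheta}\alpha_a(\pi_\vartheta^M-\pi_\vartheta^\infty)\,D_{c,a\vartheta}\,\rho_{a\vartheta}.
\end{equation}

\textbf{Step 5: removing the leak.} The sum defining $\Delta_c^M$ has a fixed finite number of terms. Each product $D_{c,a\vartheta}\rho_{a\vartheta}$ is bounded and Lipschitz on $\mathcal K$, with constants that do not depend on $M$. So for large $M$ the map $\Delta^M:\mathcal K\to\mathcal M^n$ is bounded by one and has Lipschitz constant at most $1/2$. Then $\varphi\mapsto\varphi^0-\Delta^M(\varphi)$ is a contraction of the complete metric space $\mathcal K$ into itself. Use the technology built from its fixed point. There $L\Delta^M_c(\varphi)=F_c-L\varphi_c$, so \eqref{eq:leak} becomes
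\[
\lambda\Phi_c=F_c+(g_c-L\varphi_c)+\text{constant}.
\]
By \eqref{eq:g}, this is \eqref{eq:equiv}. Best responses are therefore the same in the two economies. So the original rules are optimal given the audience's beliefs, and they generate the data on which those beliefs are based. \hfill$\square$

\paragraph{Corollary \ref{cor:GL}.}
The payoffs \eqref{eq:GLF} are smooth and strictly concave in own consumption, so solutions of \eqref{eq:GL} are Nash equilibria. By Theorem \ref{thm:main} and Proposition \ref{prop:generic}, it suffices to show that the solution is responsive.

We follow \citet{GL} in solving \eqref{eq:GL}. Put $a_j=w_j/(1+\beta w_j)$ and $C=\sum_{l\ge0}(\beta\diag(a)G)^la$. The series converges uniformly in $w$ because $\beta a_j<1$. Then $x_j=s(Y_j)C_j$, and the status $Y$ of group $A$ solves
\[
Y=\frac{s(Y)\bar C_A+\zeta_A}{s(1/Y)\bar C_B+\zeta_B},
\]
where bars denote group averages. The right side is decreasing in $Y$ and bounded between positive constants. So the solution is unique, continuous in $w$, and strictly increasing in $\bar C_A$. For $k\in A$, raising $w_k$ strictly raises $\bar C_A$ and leaves $C_l$ unchanged for $l\in B$. It therefore strictly raises $x_l=s(1/Y)C_l$ for every $l\in B$. Whichever agent $i$ is dropped, some such $l$ remains. The case $k\in B$ is symmetric. \hfill$\square$

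\paragraph{Proposition \ref{prop:truth}.}
Fix $j$, write $\bar w$ for her mean income, and let $P$ be the equilibrium distribution of $x$. Her best response $r(w_j,x_{-j})$ is continuously differentiable with $\partial_wr>0$, by the implicit function theorem. Put $\phi(w_j,x_{-j})=F_j(r(w_j,x_{-j}),x_{-j})$. The first-order condition gives $\partial_w\phi=-\partial_xv_j\cdot\partial_wr>0$. By compactness, $\partial_w\phi$ lies in some interval $[c_1,c_2]$ with $c_1>0$.

Let $D(x)=F_j(x)-\phi(\bar w,x_{-j})$. In equilibrium $x_j=r(w_j,x_{-j})$, so $x$ determines $w_j$, and
\[
D(x)=g(x)(w_j-\bar w),\qquad g(x)=\int_0^1\partial_w\phi\big(\bar w+u(w_j-\bar w),x_{-j}\big)\,du\in[c_1,c_2].
\]
Put $K=\Ex_P[1/g]$, $\epsilon=\sqrt{K/\lambda}$ and $\delta=\epsilon/K$. For large $\lambda$ we have $\epsilon c_2<1$, and hence $\delta<1$. Let $j$'s audience see the truth with probability $\delta$, and otherwise a draw from the probability measure
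\[
\frac{\delta}{1-\delta}\Big(\frac1{\epsilon g(y)}-1\Big)P(dy).
\]
Then $y$ has distribution $\delta(\epsilon g)^{-1}P$, and the posterior probability that it is the truth is $\epsilon g(y)$. So Bayes' rule gives $\hat w_j(y)=\bar w+\epsilon D(y)$. Use the same formula at all other profiles. For large $\lambda$ it lies in the convex hull of the support of $w_j$, so it is the mean of an admissible belief.

Now $\lambda\Phi_j(x)=\lambda\delta\epsilon D(x)+\text{constant}$ and $\lambda\delta\epsilon=1$, which gives \eqref{eq:equiv}. At an equilibrium profile, $\partial\hat w_j/\partial y_j=\epsilon\,\partial_{x_j}F_j=-\epsilon\,\partial_xv_j>0$.

Finally, the payoffs \eqref{eq:GLF} satisfy the derivative conditions. Take $x^H=c(I-G)^{-1}\one$ with $\beta c>\sup s$, and take each $x_j^L>0$ small. Marginal utility is then negative at $x_j^H$ and positive at $x_j^L$ for all $w_j$ and $x_{-j}$, so best responses are interior. \hfill$\square$

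\paragraph{Theorem \ref{thm:lognormal}.}
\textbf{Step 1: beliefs and best responses.} Suppose the audience expects $\log x=c+E\log w$. Put
\[
B=\Sigma E^\top(E\Sigma E^\top+\Omega)^{-1},\qquad T=BE.
\]
The posterior of $\log w$ is normal, with mean $m+B(\log y-c-Em)$ and covariance $(I-T)\Sigma$. So $\log\hat w_j$ is $(B\log y)_j$ plus a constant, and averaging over $\varepsilon$ gives \eqref{eq:reduced}. If $B_{jj}\le0$, this payoff is strictly decreasing in $x_j$ and there is no best response. If $B_{jj}>0$, it is strictly concave in $\log x_j$, and the unique best response solves
\begin{equation}\label{eq:foc}
x_j/w_j=\lambda_jB_{jj}\,\Ex_\varepsilon[\hat w_j^{-\kappa}].
\end{equation}
When agents follow the expected rule,
\[
\log\hat w_j=m_j+[T(\log w-m)]_j+(B\varepsilon)_j+\tfrac12[(I-T)\Sigma]_{jj}.
\]
Substitute this into \eqref{eq:foc}. The rule is an equilibrium if and only if $B$ has a positive diagonal, $E=I-\kappa T$, and the intercept is as in \eqref{eq:rule} with
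\[
d_j=\log B_{jj}-\tfrac\kappa2[(I-T)\Sigma]_{jj}+\tfrac{\kappa^2}2(B\Omega B^\top)_{jj}.
\]

\textbf{Step 2: solving for $E$.} For any invertible $E$ with $E\Sigma=\Sigma E^\top$, the definition of $B$ gives
\begin{equation}\label{eq:Tinv}
(BE)^{-1}=I+E^{-1}\Omega(\Sigma E^\top)^{-1}=I+E^{-1}Q^{-1}E^{-1}.
\end{equation}
In an equilibrium $(I+\kappa B)E=I$, so $E$ is invertible. With $K=E\Sigma^{1/2}$ we have $\Sigma^{-1/2}T\Sigma^{1/2}=K^\top(KK^\top+\Omega)^{-1}K$. This matrix is symmetric with eigenvalues in $(0,1)$. So $T$ is diagonalisable, and $T\Sigma$ and $E\Sigma$ are symmetric. By \eqref{eq:Tinv} and $E=I-\kappa T$,
\[
Q=T(I-T)^{-1}(I-\kappa T)^{-2}.
\]
By \eqref{eq:cubic}, $T=\tau(Q)$. Hence $E=\eta(Q)$ and $B=b(Q)$, which proves uniqueness.

Conversely, let $E=\eta(Q)$. For any function $f$, the matrix $f(Q)\Sigma=\Sigma^{1/2}f(\Sigma^{1/2}\Omega^{-1}\Sigma^{1/2})\Sigma^{1/2}$ is symmetric. So \eqref{eq:Tinv} applies, and with \eqref{eq:cubic} it gives $BE=\tau(Q)$. Thus $E=I-\kappa T$ and $B=b(Q)$. By Step 1, this yields an equilibrium exactly when $b(Q)$ has a positive diagonal.

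If $\Sigma$ or $\Omega$ is diagonal, then $Q$ is similar to a symmetric positive definite matrix through a diagonal matrix. If they commute, $Q$ is itself symmetric positive definite. The same is then true of $b(Q)$, so its diagonal is positive. This proves (i).

\textbf{Step 3: part (ii).} Necessity follows from Step 2 and $E^{-1}=I+\kappa B$. For sufficiency, put $T=(I-E)/\kappa$. Then $\tilde T=\Sigma^{-1/2}T\Sigma^{1/2}$ is symmetric with eigenvalues in $(0,1)$. So
\[
\Omega=\Sigma^{1/2}\,\tilde T^{-1}(I-\tilde T)(I-\kappa\tilde T)^2\,\Sigma^{1/2}
\]
is positive definite, and it is the only covariance matrix with $\tau(\Sigma\Omega^{-1})=T$. The matrix $B=(E^{-1}-I)/\kappa$ has a positive diagonal, so (i) applies. \hfill$\square$

\paragraph{Corollary \ref{cor:local}.}
Evaluate everything at $w^0$, and let $W=\diag(w^0)$ and $X=\diag(x)$. Let $\iota_j$ be $1$ on $A$ and $-1$ on $B$, and put $g_j=-s'(Y_j)Y_j>0$. Let $Z_k$ be the size of $k$'s group $\theta$ multiplied by $\bar x_\theta+\zeta_\theta$. Then $\partial\log Y_j/\partial x_k=\iota_j\iota_k/Z_k$. Differentiating \eqref{eq:GL} shows that its elasticity matrix satisfies
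\[
E^{-1}=I+X^{-1}WKX,\qquad K=\beta(I-G)+\big[g_j\iota_j\iota_k/Z_k\big]_{j,k}.
\]
The positive matrix $D=\diag(g_kZ_k)$ is constant on each group, and $G$ is symmetric with no links between groups. So $KD=\beta(I-G)D+[g_j\iota_jg_k\iota_k]_{j,k}$ is symmetric positive definite.

Take the diagonal matrix $\Sigma=DWX^{-2}$. Then $(E^{-1}-I)\Sigma=X^{-1}W(KD)WX^{-1}$ is symmetric positive definite. So $E^{-1}-I$ has positive eigenvalues and a positive diagonal, and $E\Sigma$ is symmetric. Theorem \ref{thm:lognormal}(ii), with $\kappa=1$, gives an $\Omega$ that matches $E$. By \eqref{eq:rule}, the weights $\lambda_j$ can be chosen to match the levels. \hfill$\square$

\medskip
The sign results use the following representation.

\begin{lem}\label{lem:pick}
There are a probability measure $\pi$ on $(0,\infty)$, a constant $c_0\ge0$, and a measure $\pi'$ on $(0,\infty)$, with $c_0$ and $\pi'$ not both zero, such that
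\[
\tau(q)=\int\frac q{q+r}\,\pi(dr),\qquad b(q)=c_0q+\int\frac q{q+r}\,\pi'(dr).
\]
\end{lem}

\paragraph{Proof.} We use the following result \citep[Theorem 6.2]{SSV}. Suppose that $f\ge0$ on $(0,\infty)$ has a finite limit at zero, and extends analytically to $\mathbb C\setminus(-\infty,0]$ so as to map the upper half-plane into itself. Then $f(q)=f(0+)+c_0q+\int\frac q{q+r}\pi(dr)$ for some $c_0\ge0$ and some measure $\pi$ on $(0,\infty)$ with $\int(1+r)^{-1}\pi(dr)<\infty$.

Let $q$ lie in the upper half-plane. Any root of the cubic \eqref{eq:cubic} satisfies $q=\tau/[(1-\tau)(1-\kappa\tau)^2]$, so no root is real. A repeated root would be a critical point of this ratio, and would solve $1+\kappa\tau-2\kappa\tau^2=0$. That quadratic has only real roots. So the three roots of the cubic are distinct. Since the half-plane is simply connected, they define three analytic functions on it.

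The function $\tau(q)$ is real-analytic on $(0,\infty)$ with $\tau'>0$. So just above the positive axis it coincides with one of these three functions, and has positive imaginary part. That function is never real, so it maps the upper half-plane into itself. Reflection extends it to the lower half-plane. The same properties hold for $b$, because $z\mapsto z/(1-\kappa z)$ preserves the upper half-plane. Both functions are positive and vanish at $0+$. Finally, $\tau(\infty)=1$, so $\tau$ has no linear term and $\pi$ has mass one. \hfill$\square$

\paragraph{Proposition \ref{prop:signs}.}
Let $K$ be a matrix with positive eigenvalues whose off-diagonal entries are negative on links and zero elsewhere. For large $c$, the matrix $H=cI-K$ is non-negative with spectral radius below $c$. So for $r>0$,
\begin{equation}\label{eq:walks}
(rI+K)^{-1}=\sum_{l\ge0}(r+c)^{-l-1}H^l .
\end{equation}
An off-diagonal entry is positive if a path joins the two agents, and zero otherwise.

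\textbf{(i)} Lemma \ref{lem:pick} and $q/(q+r)=1-r/(q+r)$ give \eqref{eq:bonacich}. Apply \eqref{eq:walks} with $K=Q$. \textbf{(ii)} The lemma also gives $E=I-\kappa\int r^{-1}(r^{-1}I+Q^{-1})^{-1}\pi(dr)$. Apply \eqref{eq:walks} with $K=Q^{-1}=\Omega\Sigma^{-1}$. \hfill$\square$

\paragraph{Proposition \ref{prop:facts}.}
Let $\iota$ be $1$ on one group and $-1$ on the other, and put $M_d=\iota\iota^\top/J$. Then $M_g=M_s+M_d$, $M_sM_d=0$ and $\mathcal LM_s=\mathcal LM_d=0$. So $\Sigma$ and $\Omega$ commute, the equilibrium exists, and $E$ is symmetric positive definite. Put
\[
q_0=\sigma_w^2/\sigma_\varepsilon^2,\qquad q_s=q_0\frac{1+\gamma}{1+\nu},\qquad q_d=q_0(1+\gamma),\qquad K=q_0(I+\mathcal L),
\]
so that $q_0\le q_s<q_d$. The matrix $Q$ has eigenvalue $q_s$ on $\one$ and $q_d$ on $\iota$, and agrees with $K$ on their orthogonal complement. Hence, for any function $f$,
\begin{equation}\label{eq:split}
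f(Q)=f(K)+\big(f(q_s)-f(q_0)\big)M_s+\big(f(q_d)-f(q_0)\big)M_d .
\end{equation}

First take $f=b$, which is strictly increasing. The rows of $b(K)$ sum to $b_0=b(q_0)$. By Lemma \ref{lem:pick} and \eqref{eq:walks}, the weights $g_{jk}=-b(K)_{jk}$ have the stated signs. So \eqref{eq:split} gives \eqref{eq:index}, with $b_2=(b(q_d)-b(q_s))/2>0$ and $b_1=b_2+b(q_s)-b(q_0)\ge b_2$. If $\nu=\gamma$, then $q_s=q_0$ and $b_1=b_2$.

Next take $f=\eta$, which is strictly decreasing with values in $(0,1)$. For $j\ne k$ in the same group,
\[
E_{jk}=\eta(K)_{jk}+\big(\eta(q_s)+\eta(q_d)-2\eta(q_0)\big)/J .
\]
The second term lies in $(-2/J,0)$. The first is zero across communities, which gives (i). Within a community it is positive, by Lemma \ref{lem:pick} and \eqref{eq:walks}, and depends only on that community, $q_0$ and $\kappa$. So (ii) holds for $J\ge2/\eta(K)_{jk}$. Across groups, $E_{jk}=(\eta(q_s)-\eta(q_d))/J>0$, which is (iii). Part (iv) follows from $\partial x_j/\partial w_k=E_{jk}x_j/w_k$ and $E_{jj}>0$.

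For (v), \eqref{eq:rule} gives $\partial\log x/\partial m=-\kappa(I-\tau(Q))$. Lowering $m$ by $\Delta(\one+\iota)/2$, with $\Delta>0$, therefore changes $\log x$ by $\frac{\kappa\Delta}2[(1-\tau(q_s))\one+(1-\tau(q_d))\iota]$. Both coefficients are positive. \hfill$\square$

\paragraph{Proposition \ref{prop:tests}.}
\textbf{(i)} The esteem term equals $\lambda V(w_j)$ whatever anyone consumes.

\textbf{(ii)} Given any rule and beliefs in the old economy, let $k$ consume $x_k'=g^{1-\kappa}x_k/p$ in the new one, and leave the others' consumption unchanged. Let the audience divide its impression of $k$ by $g^{1-\kappa}/p$, apply its old beliefs, and multiply its estimate of $k$'s income by $g$. The new beliefs obey Bayes' rule if and only if the old ones do. At corresponding profiles, every $j\ne k$ has the same payoff as before. Agent $k$ has
\[
-\frac{px_k'}{gw_k}-\frac{\lambda_k}\kappa(g\hat w_k)^{-\kappa}
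=g^{-\kappa}\Big(-\frac{x_k}{w_k}-\frac{\lambda_k}\kappa\hat w_k^{-\kappa}\Big),
\]
a positive multiple of her old payoff. The transformation is invertible, so it is a bijection between equilibria. \hfill$\square$

\end{document}
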